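\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\quat{\mathbb{H}}
\def\rot{\mathcal{R}}
\def\et{\epsilon_t}

\begin{document}

\title{A Linear Proof of Almost Global Convergence for PEBO-SLAM under Interval Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Yi, Jin, Wang, Shi, Ila and Manchester on their observer for visual inertial simultaneous localization and mapping (SLAM). The theorem assumes exact measurements, bounded velocities, a known initial pose, and non-collinear landmarks whose bearings are interval exciting. It asserts that the pose and the map are recovered from almost every initial estimate. We observe that the attitude estimator, together with the transients of the landmark estimates that drive it, is \emph{exactly} the image of a \emph{linear} differential equation for an unnormalized quaternion. Convergence then follows from variation of constants, and the exceptional initial attitudes come from a single hyperplane. No analysis of undesired equilibria is needed, and the convergence obtained is exponential. One filter of the observer is read in its standard Kreisselmeier form, and we show that this reading is necessary.
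\end{abstract}

\section{Introduction}

\subsection{Literature review}

In visual inertial SLAM, a robot estimates its pose and the positions of fixed landmarks from its velocities and the landmark bearings. Yi \emph{et al.} \cite{YI,YIcdc} solved this problem with a parameter estimation-based observer (PEBO) \cite{ORT}. Their design, PEBO-SLAM, estimates the landmarks by regressor extension and mixing \cite{KRE,ARA}, and feeds the estimates to an attitude observer of the complementary filter type \cite{MAH}. Their main result \cite[Thm.~2]{YI} states that this cascade converges almost globally, although excitation is assumed only on a finite interval.\footnote{All theorem numbers and comments concerning \cite{YI} refer to the arXiv version of June 2023.}

The difficult step concerns the attitude. Its error obeys a nonlinear equation on $SO(3)$ with a vanishing time-varying perturbation, and one must show that only a null set of solutions is drawn to the undesired equilibria. The literature offers two main routes. The one in \cite{YI}, modelled on \cite{YIaut}, combines a time-varying Lyapunov function, Barbalat's lemma, the analysis of equilibria in \cite[Thm.~5.1]{MAH}, and a non-autonomous Hartman--Grobman theorem. The other establishes almost global input-to-state stability and then applies a cascade theorem; see \cite{WAN}, and \cite{BOU} for a recent use in visual inertial odometry. It rests on a robustness theorem for isolated unstable equilibria \cite{ANG}, and \cite[Prop.~1]{WAN} accordingly assumes a weight matrix with distinct eigenvalues.

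The work closest to ours is that of Berkane and Tayebi \cite[Thm.~1]{BER}. They solve the complementary filter with \emph{exact} vector measurements, by showing that the Rodrigues vector of its error obeys a linear time-invariant equation. In PEBO-SLAM the vectors are estimates. The Rodrigues vector then obeys a Riccati equation and can escape in finite time. We avoid this by using homogeneous coordinates, in which the equation is linear for arbitrary vector signals.

The ingredients of this step are classical. Davenport's $q$-method (see \cite{SHU}) and Horn \cite{HOR} write the cost of aligning vector pairs as a quadratic form in a quaternion, and measurement equations linear in the quaternion are used for filtering in \cite{CHO}. The gradient flow of a quadratic form on a sphere is a normalized linear flow \cite[Ch.~1]{HEL}. Our treatment of the resulting linear equation is an elementary case of Levinson's asymptotic integration \cite{LEV}. We have not seen these facts combined to analyze this cascade. What we need from them is proved below.

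\subsection{Overview and Paper Organization}

The attitude error is the rotation represented by a quaternion $z=s+p$, with scalar part $s$ and vector part $p$. We let the norm of $z$ vary in such a way that $z$ solves a linear equation and stays bounded. Up to exponentially decaying terms, the equation reads
$$
\dot s=0,\qquad \dot p=-Hp,\qquad H\succ0 .
$$
Hence $z$ tends to a real number, which depends linearly on $z(0)$. Every nonzero real number represents the identity rotation, so the attitude converges unless this linear function of $z(0)$ vanishes.

Section~\ref{sec:pre} recalls quaternion algebra, and Section~\ref{sec:prob} states the model and the observer. The linear descriptions are derived in Section~\ref{sec:lin}. Section~\ref{sec:conv} contains the convergence theorems and a discussion, and Section~\ref{sec:end} concludes.

\subsection{Contributions}

We work in the noise-free setting of \cite{YI}, with bounded velocities, a known initial pose, and Assumptions~\ref{as:ie}--\ref{as:geo} below. The contributions are as follows.
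\begin{itemize}
\item[\bf C1] A proof of \cite[Thm.~2]{YI} in which the nonlinear stability analysis is replaced by two short lemmas on one linear equation. Barbalat's lemma, the classification and linearization of equilibria, and theorems on invariant manifolds or cascades are not used.
\item[\bf C2] A sharper conclusion from the same argument. The convergence is exponential, with constants depending on the trajectory and the initial state, and the exceptional set is identified exactly.
\end{itemize}
The observer is that of \cite{YI}, with the filter convention explained in Remark~\ref{rem:filter}. Lemma~\ref{lem:reg} and Theorem~\ref{th:map} are also due to \cite{YI}. We give condensed proofs of them, so that no result of that paper is assumed.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\langle\cdot,\cdot\rangle$ for the inner product. For $a,b\in\rea^3$, we set $a_\times b=a\times b$ and, if $a\ne0$, $\Pi_a=I-aa^\top/|a|^2$. Signals are measurable, and differential equations hold almost everywhere. Null sets refer to Haar measure on $SO(3)$, Lebesgue measure on Euclidean spaces, and their products.

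The symbol $\et$ stands for any signal whose norm is at most $Me^{-\lambda t}$ on $[0,\infty)$, for some $M,\lambda>0$. Note that $(1+t)\et=\et$. By integration and variation of constants,
\begin{equation}\label{rules}
\begin{aligned}
\dot f=\et\ &\Longrightarrow\ f=\text{constant}+\et,\\
\dot f=-Hf+\et\ &\Longrightarrow\ f=\et
\end{aligned}
\end{equation}
for any constant symmetric $H\succ0$.

\section{Preliminaries}\label{sec:pre}

A quaternion is written $z=s+p\in\quat=\rea\oplus\rea^3$, and is also regarded as a vector in $\rea^4$. The product is associative and bilinear, satisfies $|zz'|=|z||z'|$, and is determined by
\begin{equation}\label{prod}
ab=-a^\top b+a\times b,\qquad a,b\in\rea^3 .
\end{equation}
Each $z\neq0$ represents a rotation $\rot(z)$ through
$$
\rot(z)b=zbz^{-1},\qquad b\in\rea^3 .
$$
In matrix form,
\begin{equation}\label{rod}
\rot(s+p)=I+\frac{2(sp_\times+p_\times^2)}{s^2+|p|^2}.
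\end{equation}
The map $\rot$ is smooth on $\quat\setminus\{0\}$ and sends the unit sphere onto $SO(3)$. It is unchanged when $z$ is multiplied by a nonzero real number, and $\rot(s)=I$ for real $s\ne0$.

\section{Problem Statement}\label{sec:prob}

\subsection{Kinematic Model}

The position $x\in\rea^3$ and the attitude $R\in SO(3)$ of the robot satisfy
\begin{equation}\label{kin}
\dot x=Rv,\qquad \dot R=R\Omega_\times ,
\end{equation}
where the velocities $v,\Omega$ are bounded and measured. The anchor $(R_0,x_0)=(R(0),x(0))$ is given. The landmarks $\ell_1,\dots,\ell_n\in\rea^3$ are constant, and the camera measures
$$
y_i=R^\top\frac{\ell_i-x}{|\ell_i-x|}
$$
while the $i$-th landmark is visible. We put $r_i=\ell_{i+1}-\ell_i$ for $i<n$.

\subsection{The PEBO-SLAM Observer}\label{sec:obs}

The observer has three parts. All its gains are arbitrary positive constants.

\emph{Dynamic extension:} From any $Q(0)\in SO(3)$ and $\xi(0)\in\rea^3$, run
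\begin{equation}\label{ext}
\dot\xi=Qv,\qquad \dot Q=Q\Omega_\times .
\end{equation}
Define the constants
$$
C=Q(0)R_0^\top,\qquad c=\xi(0)-Cx_0,
$$
which are called ${}^cQ$ and ${}^c\xi$ in \cite{YI}. Let $\phi_i=\Pi_{Qy_i}$ while the $i$-th landmark is visible, and $\phi_i=0$ otherwise.

\emph{Landmark estimators:} For signals $q\in\rea^3$ and $\phi\in\rea^{3\times3}$, let $\Sigma(q,\phi)$ be the output $\hat\theta$ of
\begin{equation}\label{sigma}
\begin{aligned}
\dot q^e&=-\alpha q^e+\alpha\phi q, & q^e(0)&=0,\\
\dot\Phi&=-\alpha\Phi+\alpha\phi\phi^\top, & \Phi(0)&=0,\\
\dot\chi&=\Delta(Y-\Delta\chi),\\
\dot\omega&=-\Delta^2\omega, & \omega(0)&=1,\\
\dot{\hat\theta}&=\gamma\Delta^e(Y^e-\Delta^e\hat\theta),
\end{aligned}
\end{equation}
where
$$
\begin{aligned}
\Delta&=\det\Phi, & \Delta^e&=\Delta+k_{\tt I}(1-\omega),\\
Y&=\operatorname{adj}(\Phi)q^e, & Y^e&=Y+k_{\tt I}(\chi-\omega\chi(0)).
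\end{aligned}
$$
Two copies are run for each landmark, each with its own gains $\alpha,\gamma,k_{\tt I}$:
\begin{equation}\label{copies}
{}^v\hat\ell_i=\Sigma(\phi_i\xi,\phi_i),\qquad
\bar\ell_i=\Sigma\big(\phi_i(\xi-c),C^\top\phi_i\big).
\end{equation}
Put ${}^v\hat r_i={}^v\hat\ell_{i+1}-{}^v\hat\ell_i$ and $\bar r_i=\bar\ell_{i+1}-\bar\ell_i$.

\emph{Pose observer:} The states $\hat C\in SO(3)$ and $\hat x\in\rea^3$ obey
\begin{align}
\dot{\hat C}&=-\Big(\sum_{i=1}^{n-1}k_i\,{}^v\hat r_i\times\hat C\bar r_i\Big)_\times\hat C,\label{att}\\
\dot{\hat x}&=\hat Rv+\sum_{i=1}^n\sigma_i(\bar\ell_i-\hat\ell_i),\label{pos}
\end{align}
with the outputs
\begin{equation}\label{out}
\hat R=\hat C^\top Q,\qquad \hat\ell_i=\hat C^\top({}^v\hat\ell_i-\xi)+\hat x .
\end{equation}
The free initial conditions are $Q(0)$, $\xi(0)$, $\hat C(0)$, $\hat x(0)$, and the values $\chi(0),\hat\theta(0)$ in each copy of \eqref{sigma}.

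In \cite{YI}, the term $\phi\phi^\top$ of \eqref{sigma} is printed as $\phi$. The two agree for the projectors $\phi_i$, for which the estimator is introduced there. The second copy in \eqref{copies} needs the form \eqref{sigma}; see Remark~\ref{rem:filter}.

\subsection{Convergence Problem}

\begin{definition}
A bounded signal $\phi$ is $(t_0,t_c,\delta)$-\emph{interval exciting} (IE), where $t_0\ge0$ and $t_c,\delta>0$, if
$$
\int_{t_0}^{t_0+t_c}\phi(\tau)\phi(\tau)^\top d\tau\succeq\delta I .
$$
\end{definition}

\begin{assumption}\label{as:ie}
Each $\phi_i$ is IE, and $x(t)\ne\ell_i$ for all $t$ and $i$.
\end{assumption}

\begin{assumption}\label{as:geo}
The landmarks are not collinear, that is, $r_i\times r_j\ne0$ for some $i,j$.
\end{assumption}

The first is Assumption~1 of \cite{YI}, with excitation counted while the bearing is measured. The second is implied by Assumption~2 of \cite{YI}.

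\medskip\noindent
{\bf Problem 1.} Under these assumptions, show that the error
$$
\mathcal E(t):=|\hat R-R|+|\hat x-x|+\sum_{i=1}^n|\hat\ell_i-\ell_i|
$$
tends to zero for all free initial conditions outside a null set.

\section{A Linear Framework}\label{sec:lin}

\subsection{Linear Regressions for the Landmarks}

\begin{lemma}\label{lem:reg}
We have $Q=CR$ and $\xi=Cx+c$. With ${}^v\ell_i:=C\ell_i+c$,
\begin{equation}\label{lre}
\phi_i\xi=\phi_i^\top\,{}^v\ell_i,\qquad
\phi_i(\xi-c)=(C^\top\phi_i)^\top\ell_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The pair $(CR,Cx+c)$ solves \eqref{ext} and has the same initial value as $(Q,\xi)$, so the two coincide. Hence ${}^v\ell_i-\xi=C(\ell_i-x)$. This vector is parallel to $Qy_i$, so it is annihilated by the symmetric matrix $\phi_i$. Both identities in \eqref{lre} restate this fact.
\end{IEEEproof}

\subsection{A Linear Equation for the Attitude}

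Let $a_i(t),b_i(t)\in\rea^3$ be finitely many continuous signals on $[0,\infty)$, and let $k_i>0$. We compare the equation
\begin{equation}\label{nonlin}
\dot E=-\Big(\sum_ik_i\,a_i\times Eb_i\Big)_\times E
\end{equation}
on $SO(3)$ with the \emph{linear} equation on $\quat$
\begin{equation}\label{lin}
\dot z=A(t)z:=-\frac12\sum_ik_i\big(a_izb_i+|a_i||b_i|z\big).
\end{equation}
By linearity, the solutions of \eqref{lin} exist on $[0,\infty)$, and a nonzero solution never vanishes.

\begin{lemma}\label{lem:lift}
If $z$ is a nonzero solution of \eqref{lin}, then $|z|$ is nonincreasing and $E=\rot(z)$ solves \eqref{nonlin}.
\end{lemma}

\begin{IEEEproof}
Since $|a_izb_i|=|a_i||b_i||z|$, the Cauchy--Schwarz inequality gives $\langle z,\dot z\rangle\le0$. Next, $zb_iz^{-1}=Eb_i$ gives
$$
g:=\dot zz^{-1}=-\frac12\sum_ik_i\big(a_i(Eb_i)+|a_i||b_i|\big).
$$
By \eqref{prod}, the vector part of $g$ is $-w/2$, where $w=\sum_ik_i\,a_i\times Eb_i$. For any constant $h\in\rea^3$, we differentiate $Eh=zhz^{-1}$ and use \eqref{prod} again:
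$$
\dot Eh=g(Eh)-(Eh)g=-w\times Eh .
$$
This is \eqref{nonlin}.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
Suppose that $a_i=r_i+\et$ and $b_i=r_i+\et$, where the $r_i$ are constant and $r_i\times r_j\neq0$ for some $i,j$. Then there is a nonzero $\nu\in\quat$ such that every solution of \eqref{lin} satisfies
\begin{equation}\label{limit}
z(t)=\langle\nu,z(0)\rangle+\et .
\end{equation}
In particular, $\rot(z)=I+\et$ whenever $\langle\nu,z(0)\rangle\ne0$.
\end{lemma}

\begin{IEEEproof}
Write $z=s+p$. For $r\in\rea^3$, \eqref{prod} gives $r^2=-|r|^2$ and $rp=-pr-2r^\top p$, so that
$$
rzr+|r|^2z=2\big(|r|^2p-(r^\top p)r\big).
$$
In the coordinates $(s,p)$ we therefore have
$$
A(t)=\begin{bmatrix}0&0\\0&-H\end{bmatrix}+B(t),\quad
H=\sum_ik_i\big(|r_i|^2I-r_ir_i^\top\big),
$$
with $B=\et$. Here $H\succ0$, because $p^\top Hp=\sum_ik_i|r_i\times p|^2$ and no $p\ne0$ is parallel to all the $r_i$.

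By Lemma~\ref{lem:lift}, $z$ is bounded. Hence
$$
\dot s=\et,\qquad \dot p=-Hp+\et ,
$$
and \eqref{rules} gives $z=s_\infty+\et$ for a real number $s_\infty$. Since \eqref{lin} is linear, $s_\infty$ is a linear function of $z(0)$. This proves \eqref{limit} for some $\nu$.

To see that $\nu\ne0$, choose $T$ with $\int_T^\infty|B|\,dt<1$ and take the solution with $z(T)=1$. For $t\ge T$ it has $|z|\le1$, and so $|\dot s|\le|B|$. Its limit is thus at least $1-\int_T^\infty|B|\,dt>0$.

The last claim holds because $\rot$ is smooth near any real $s_\infty\ne0$, and $\rot(s_\infty)=I$.
\end{IEEEproof}

\section{Convergence of the Observer}\label{sec:conv}

\subsection{Mapping Observers}

By Lemma~\ref{lem:reg}, the next result applies to both estimators in \eqref{copies}. It is \cite[Thm.~1]{YI}, stated for a general regressor and with the same rate.\footnote{The exponent displayed in \cite{YI} counts time from $1/(6\alpha)$. It should be counted from $t_\star$, as setting $t=t_\star$ shows.}

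\begin{theorem}\label{th:map}
(\emph{Mapping}) Let $\phi$ be bounded, and let $q=\phi^\top\theta$ for a constant $\theta\in\rea^3$. Put $\tilde\theta=\hat\theta-\theta$. For all $\chi(0)$ and $\hat\theta(0)$, the estimator \eqref{sigma} has the following properties.
\begin{itemize}
\item[1)] Its states are bounded.
\item[2)] Each $|\tilde\theta_j|$, $j=1,2,3$, is nonincreasing.
\item[3)] If $\phi$ is $(t_0,t_c,\delta)$-IE, then $\tilde\theta=\et$. More precisely, for $t\ge t_\star:=t_0+t_c+\frac1{6\alpha}$,
$$
|\tilde\theta_j(t)|\le e^{-\gamma_\star(t-t_\star)}|\tilde\theta_j(t_\star)|,
$$
where $\gamma_\star=\gamma k_{\tt I}^2\big(1-e^{-\delta_0^2/(6\alpha e)}\big)^2$ and $\delta_0=(\alpha\delta e^{-\alpha t_c})^3$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Each equation of \eqref{sigma} is linear once the preceding ones are solved, so the solution exists for all time. Uniqueness gives first $q^e=\Phi\theta$, whence $Y=\Delta\theta$, and then $\chi-\theta=\omega(\chi(0)-\theta)$. It follows that $Y^e=\Delta^e\theta$ and
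\begin{equation}\label{err}
\dot{\tilde\theta}=-\gamma(\Delta^e)^2\tilde\theta .
\end{equation}
Moreover,
$$
\Phi(t)=\alpha\int_0^te^{-\alpha(t-\tau)}\phi\phi^\top d\tau,\qquad
\omega(t)=e^{-\int_0^t\Delta^2d\tau}.
$$
These formulas prove 1) and 2), and show that $\Delta\ge0$.

Under IE, $\Phi(t)\succeq\alpha\delta e^{-\alpha(t-t_0)}I$ for $t\ge t_0+t_c$. Thus $\Delta^2\ge\delta_0^2/e$ on $[t_0+t_c,t_\star]$, and $\omega(t)\le e^{-\delta_0^2/(6\alpha e)}$ for $t\ge t_\star$. Since $\Delta^e\ge k_{\tt I}(1-\omega)$, we get $\gamma(\Delta^e)^2\ge\gamma_\star$ for $t\ge t_\star$. Now \eqref{err} gives 3).
\end{IEEEproof}

\subsection{Landmarks and Pose in the Inertial Frame}

We can now state the main result, which contains \cite[Thm.~2]{YI}.

\begin{theorem}\label{th:main}
(\emph{Localization and mapping}) Consider the model \eqref{kin}, with bounded velocities and a given anchor, and the observer \eqref{ext}--\eqref{out}, under Assumptions~\ref{as:ie}--\ref{as:geo}.
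\begin{itemize}
\item[1)] Fix any values of the free initial conditions other than $\hat C(0)$. There is a compact null set $\mathcal Z\subset SO(3)$ such that $\mathcal E(t)\to0$ exponentially whenever $\hat C(0)\notin\mathcal Z$.
\item[2)] In the space of all free initial conditions, those for which $\mathcal E(t)\not\to0$ form a null set.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Discussions}

The proof of Theorem~\ref{th:main} does not depend on the following remarks.

\begin{remark}
(\emph{The exceptional set is exact}) If $\hat C(0)$ lies in the set $\mathcal Z$ defined in \eqref{bad}, the attitude estimate does not converge to $R$. In this case $z\to0$ by \eqref{limit}. Suppose that $\rot(z)\to I$. By \eqref{rod}, $\operatorname{tr}(I-\rot(z))=4|p|^2/|z|^2$, so $0<|z|\le2|s|$ from some time $T$ on. Then $|\dot s|\le2|B||s|$, and
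$$
|s(t)|\ge|s(T)|\exp\Big(-2\int_T^\infty|B|\,d\tau\Big)>0,\quad t\ge T .
$$
This contradicts $z\to0$.
\end{remark}

\begin{remark}
(\emph{Stability}) Fix the trajectory and $(Q(0),\xi(0))$. Let the initial errors of ${}^v\hat\ell_i$, $\bar\ell_i$, $\hat C$ and $\hat x$ be at most a small number $\eta$. The constants in Theorem~\ref{th:map} do not depend on the initial estimates, so $B=O(\eta e^{-\lambda t})$ for a fixed $\lambda>0$. We may take $z(0)=1+O(\eta)$, and then $s_\infty=1+O(\eta)$. After decreasing $\lambda$, every $\et$ arising from this solution in Lemma~\ref{lem:limit} and the Appendix is $O(\eta e^{-\lambda t})$. Thus $\mathcal E(t)=O(\eta e^{-\lambda t})$, which is local exponential stability from the initial time $0$.
\end{remark}

\begin{remark}
(\emph{Comparison with earlier proofs}) The hypotheses of \cite{YI} allow two situations that need extra care in the argument given there. First, the undesired equilibria need not be isolated. If $n=4$, the $r_i$ are orthonormal and $k_i=1$, then $H=2I$, and every half-turn is an equilibrium of the limiting attitude equation. Second, $x$ may be unbounded, so the product of the attitude error with $\ell_i-x$ is controlled only once a rate is known. Lemma~\ref{lem:limit} settles both points, since it needs only $H\succ0$ and gives an exponential rate. When $B=0$, the Rodrigues vector $p/s$ obeys $\frac{d}{dt}(p/s)=-H(p/s)$, and we recover the solution in \cite{BER}.
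\end{remark}

\begin{remark}\label{rem:filter}
(\emph{The filter convention}) The term $\phi\phi^\top$ in \eqref{sigma} is the standard one \cite{KRE}, and the product of regressors is written out in \cite[Eq.~(15)]{YIcdc}. If $C=I$, all regressors in \eqref{copies} are orthogonal projectors, and replacing $\phi\phi^\top$ by $\phi$ changes nothing. If $C\ne I$, this replacement in the second copy makes the theorem false. It leaves $\Delta$ unchanged but gives $q^e=\Phi C\ell_i$, so the proof of Theorem~\ref{th:map} yields $\bar\ell_i=C\ell_i+\et$. Both ${}^v\hat r_i$ and $\bar r_i$ then equal $Cr_i+\et$. Lemmas~\ref{lem:lift}--\ref{lem:limit}, applied to $E=\hat C$, give $\hat C\to I$ for almost every $\hat C(0)$, and hence $|\hat R-R|\to|C-I|\ne0$. Theorem~\ref{th:main} therefore covers the intended observer, and also the literally printed one in the only case in which it converges almost globally.
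\end{remark}

\section{Conclusion}\label{sec:end}

The attitude observer of PEBO-SLAM is the image of a linear system in four dimensions, whatever the landmark estimates do. In the noise-free, anchored setting with bounded velocities, interval excitation and non-collinear landmarks, this reduces almost global convergence to the fact that a nonzero linear function vanishes only on a hyperplane. Lemmas~\ref{lem:lift}--\ref{lem:limit} do not involve SLAM, and they apply to any observer of the form \eqref{nonlin} whose vector signals converge exponentially to a common non-collinear family. Measurement noise and gyro bias are not treated here.

\appendix[Proof of Theorem~\ref{th:main}]

We treat the attitude first, then the position and the map, and finally the joint null set.

\emph{Part 1.} The regressor $C^\top\phi_i$ is IE because $\phi_i$ is IE and $C$ is orthogonal. By Lemma~\ref{lem:reg} and Theorem~\ref{th:map},
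\begin{equation}\label{maps}
{}^v\hat\ell_i=C\ell_i+c+\et,\qquad \bar\ell_i=\ell_i+\et .
\end{equation}
Set
$$
E=C^\top\hat C,\qquad a_i=C^\top\,{}^v\hat r_i,\qquad b_i=\bar r_i .
$$
Rotations preserve cross products, so \eqref{att} becomes \eqref{nonlin}. The signals $a_i,b_i$ do not depend on $\hat C(0)$, and both equal $r_i+\et$ by \eqref{maps}. Let $\nu\ne0$ be given by Lemma~\ref{lem:limit}, and define
\begin{equation}\label{bad}
\mathcal Z=\{C\rot(z):\ |z|=1,\ \langle\nu,z\rangle=0\}.
\end{equation}
This is a smooth image of a two-sphere in the three-dimensional manifold $SO(3)$, so it is compact and null.

Let $\hat C(0)\notin\mathcal Z$. Choose a unit quaternion $z(0)$ with $\rot(z(0))=E(0)$, so that $\langle\nu,z(0)\rangle\ne0$, and let $z$ solve \eqref{lin}. By Lemma~\ref{lem:lift} and uniqueness for \eqref{nonlin}, $E=\rot(z)$. Lemma~\ref{lem:limit} then gives
$$
E=I+\et,\qquad \hat R=E^\top R=R+\et .
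$$

\emph{Part 2.} Since $v$ is bounded, $|\ell_i-x|$ grows at most linearly in $t$. From \eqref{out}, \eqref{maps} and $\xi=Cx+c$ we obtain
$$
\hat\ell_i-\hat x=E^\top(\ell_i-x)+\et=\ell_i-x+\et .
$$
With $\tilde x=\hat x-x$, this says that $\hat\ell_i-\ell_i=\tilde x+\et$. Substituting in \eqref{pos},
$$
\dot{\tilde x}=(\hat R-R)v+\sum_i\sigma_i(\bar\ell_i-\hat\ell_i)
=-\Big(\sum_i\sigma_i\Big)\tilde x+\et .
$$
By \eqref{rules}, $\tilde x=\et$, and therefore $\hat\ell_i-\ell_i=\et$. Thus $\mathcal E=\et$, which proves 1).

\emph{Part 3.} Since $\Pi_{Qy_i}=C\,\Pi_{\ell_i-x}C^\top$, Assumption~\ref{as:ie} does not depend on the free initial conditions. The error $\mathcal E$ is continuous in time and in those initial conditions, so the set on which $\mathcal E(t)\not\to0$ is Borel. By 1), each of its sections in the variable $\hat C(0)$ is null. Fubini's theorem proves 2). \hfill$\blacksquare$

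\end{document}
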